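# Online Least Squares with Ridge-Structured Hessians: Minimax Regret in Subquadratic Memory and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched online Newton methods replace the Hessian by a low-rank matrix plus a multiple of the identity. We determine what the accuracy of such a ridge approximation is worth in online least squares. Divide the stream into epochs, and suppose that the Hessian of each epoch has a ridge approximation with a given relative error. We show that a scalar recursion in these errors determines the minimax regret for all memory sizes from nearly linear to nearly quadratic in the dimension $d$. The characterization holds up to factors polynomial in $d$ and subpolynomial in the horizon $T$.

For doubling epochs, the result is a sharp phase transition. Let $\kappa$ be the condition number of an epoch after a few outlying eigenvalues are removed. If $\kappa\le 3+2\sqrt2$, nearly linear memory gives regret polylogarithmic in $T$. If $\kappa>3+2\sqrt2$, the minimax regret with $d^{2-\delta}$ bits is $T^{\theta(\kappa)+o(1)}$ for an explicit $\theta(\kappa)\in(0,1/2)$. The upper bounds come from a new sketched Newton algorithm that needs no knowledge of the spectrum.

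## 1 Introduction

Second order methods for online regression have regret $O(d\ln T)$, but they store a $d\times d$ matrix (Vovk, 2001; Azoury and Warmuth, 2001; Hazan et al., 2007). Gradient descent stores one vector and has regret $O(\sqrt T)$. Matrix sketching aims at the first guarantee for nearly the second cost.

Luo et al. (2016) combined the online Newton step with frequent directions (FD) (Liberty, 2013; Ghashami et al., 2016). Luo et al. (2019) then introduced robust frequent directions (RFD), a streaming counterpart of the ridge approximation of Zhang (2014). RFD approximates the Hessian by $B^\top B+\alpha I_d$ and lets the data determine $\alpha$. Related methods include those of Calandriello et al. (2017), Cutkosky and Sarlós (2019), Feinberg et al. (2023) and Yang et al. (2026).

The regret bounds for FD and RFD do not benefit from the identity term being accurate. Both are governed by the sum of the tail eigenvalues. When this sum grows linearly, the FD bound is at best of order $\sqrt T$, and the RFD bound contains a term linear in $T$. This happens even if the Hessian is almost exactly a multiple of the identity. The question behind RFD therefore remains: *if ridge approximations of the Hessian are accurate, what regret can be attained with little memory, and how fast should the regularization grow?*

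We answer both parts for the square loss. Suppose that the Hessian of epoch $j$ is within $\rho_j\alpha_j$, in spectral norm, of $\alpha_jI_d$ plus a low-rank matrix. Then the regularization should follow

$$\lambda_{j+1}=\min\{\lambda_j/\rho_j^2,\ \max\{\lambda_j,\alpha_j\}\},$$

and the minimax regret is essentially $\min_{\lambda_1}(\lambda_1+\max_j\alpha_j/\lambda_j)$.

- Theorem 1 attains this value in nearly linear memory without knowing $\alpha_j$ or $\rho_j$. The order of the examples and their labels are arbitrary.
- Theorem 2 shows that no algorithm with $d^{2-\delta}$ bits does substantially better, even if it is randomized and knows every $\alpha_j$ and $\rho_j$.
- Theorem 3 evaluates the recursion for doubling epochs and gives the threshold $3+2\sqrt2\approx5.83$.

In batch optimization, all constant-factor approximations of the Hessian are equally useful up to constants. Here the constant decides between polylogarithmic and polynomial regret.

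Our algorithm uses three known ideas besides FD. These are the perturbed observations of the ensemble Kalman filter (Burgers et al., 1998), the randomized range finder (Halko et al., 2011), and recentering a learner using its own past predictions (Cutkosky and Orabona, 2018). The new step is to sketch a product of iteration matrices. The dimension-dependent loss of sketching is then paid once and does not compound over epochs.

Memory lower bounds are known for streaming regression (Sharan et al., 2019; Dagan et al., 2019) and expert advice (Peng and Rubinstein, 2023). They are also known for convex optimization and feasibility (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026; Yu and Blanchard, 2026). Two works are closest to our lower bound. Blanchard (2024) multiplies the cost of forgetting across nested layers, a principle we borrow in Appendix C. OpenAI (2026) shows that noiseless Gaussian regression in $o(d^2)$ bits needs $\Omega(d\ln(1/\epsilon))$ samples. That result fixes the rate of contraction up to a constant in the exponent, whereas a threshold requires the exact rate.

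Section 2 fixes notation and Section 3 describes the problem. Section 4 presents the algorithm, and Section 5 gives the lower bound and the phase transition. Section 6 concludes. The proofs are in the appendices.

## 2 Notation and Preliminaries

Let $[A]_r$ be a best rank-$r$ approximation of $A$, and let $\tau_r(A)=\|A-[A]_r\|_F^2$. The letter $C$ denotes absolute constants. We write $\mathrm I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy and $\mathrm{Ent}$ for differential entropy, all in nats.

### 2.1 Frequent Directions

FD with size $\ell$ keeps a matrix $B$ with fewer than $\ell$ rows. It appends each new row $z^\top$ and subtracts $\sigma_\ell^2$ from every squared singular value. If $B_+$ is the result, then $B^\top B+zz^\top-B_+^\top B_+$ is positive semidefinite with trace $\ell\sigma_\ell^2$. For an input matrix $Z$ and any $r<\ell$, Ghashami et al. (2016) show that

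$$\sum_{\text{steps}}\sigma_\ell^2\le\frac{\tau_r(Z)}{\ell-r}.\tag{1}$$

### 2.2 Gaussian Matrices

An $h\times b$ standard Gaussian matrix $G$ with $h\ge b$ has $\mathbb E\sigma_{\min}(G)\ge\sqrt h-\sqrt b$. Each of the bounds $\sigma_{\min}(G)\ge\sqrt h-\sqrt b-t$ and $\|G\|_2\le\sqrt h+\sqrt b+t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Lemma 1.** *Let $\Omega$ have $m$ columns and independent $N(0,1/m)$ entries, and let $A$ and $V$ be fixed.*

*(a) If $\epsilon,\zeta\le1/2$ and $m\ge C(r+\ln(1/\zeta))/\epsilon^2$, then with probability at least $1-\zeta$ we have $|\tau_i(A\Omega)-\tau_i(A)|\le\epsilon\tau_i(A)$ for all $0\le i\le r$.*

*(b) If $V$ has at most $m/16$ columns and they are orthonormal, then with probability at least $1-e^{-m/32}$ the matrix $V^\top\Omega$ has full row rank and $\|(V^\top\Omega)^\dagger\|_2\le2$.*

*(c) With probability at least $1-e^{-m/2}$ we have $\|A\Omega\|_2\le\|A\|_F/\sqrt m+2\|A\|_2$.*

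Part (a) follows from projection-cost preservation (Cohen et al., 2015; Musco and Musco, 2020, Corollary 7). Part (b) follows from the bound above. Part (c) follows from Propositions 10.1 and 10.3 of Halko et al. (2011).

## 3 Online Newton Methods with Limited Memory

### 3.1 Online Least Squares

In round $t=1,\dots,T$, the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $\hat y_t\in[-1,1]$, and observes $y_t\in[-1,1]$. We assume $T\ge d\ge2$. The regret is

$$R_T(w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(w^\top x_t-y_t)^2,\qquad R_T=\max_{\|w\|\le1}R_T(w).$$

The features are fixed in advance and unknown to the learner. Our upper bound allows adaptively chosen labels, while our lower bound uses a fixed stream.

A learner has *$S$ bits of memory* if its state between rounds takes at most $2^S$ values. Its update and prediction rules are arbitrary measurable maps. They may depend on $t$ and on a random seed that is not charged to the memory.

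### 3.2 Ridge Profiles

Fix a known partition of the rounds into $J$ consecutive epochs of lengths $n_1,\dots,n_J$. Let $M_j$ be the sum of $x_tx_t^\top$ over epoch $j$, which we call the Hessian of that epoch.

A *profile* $\pi$ is a sequence of pairs $(\alpha_j,\rho_j)\in[0,T]\times[0,1]$. The class $\mathcal C_k(\pi)$ contains the streams for which there are symmetric matrices $L_j$ of rank at most $k$ with

$$\|M_j-(L_j+\alpha_jI_d)\|_2\le\rho_j\alpha_j,\qquad j=1,\dots,J.$$

Equivalently, all but at most $k$ eigenvalues of $M_j$ lie in $[(1-\rho_j)\alpha_j,(1+\rho_j)\alpha_j]$. The outlying directions may change from epoch to epoch. Every stream has a profile, for example $(\alpha_j,\rho_j)=(n_j,1)$.

For $\Lambda\ge1$, define $\lambda_j=\lambda_j(\Lambda)$ by

$$\lambda_1=\Lambda,\qquad\lambda_{j+1}=\min\{\lambda_j/\rho_j^2,\ \max\{\lambda_j,\alpha_j\}\},\tag{2}$$

with $\lambda_j/0=\infty$. Each $\lambda_j(\Lambda)$ is continuous and nondecreasing in $\Lambda$. The *value* of the profile is

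$$\Lambda_*=\min\{\Lambda\ge1:\ \alpha_j\le\Lambda\,\lambda_j(\Lambda)\text{ for all }j\}\le\sqrt T.$$

### 3.3 The Sketched Newton Step

Algorithm 1 is a variant of the FD-based sketched online Newton method (FD-SON) of Luo et al. (2016). It accepts an offset in each round and sketches the features directly. We use it as a subroutine.

> **Algorithm 1: FD-SON with offsets**
>
> **Input:** sketch size $\ell$ and regularizer $\mu>0$. Start with $u=0$ and $B$ empty. In each round:
>
> 1. Receive an offset $o_t$ and a feature $z_t$. Let $H=B^\top B+\mu I$.
> 2. Project $u$ onto $\{u':|o_t+z_t^\top u'|\le1\}$ in the norm $\|\cdot\|_H$.
> 3. Predict $\hat y_t=o_t+z_t^\top u$ and observe $y_t$.
> 4. Set $u\leftarrow u-2(\hat y_t-y_t)(H+z_tz_t^\top)^{-1}z_t$.
> 5. Update $B$ by FD with the row $z_t^\top$.

## 4 Ensemble Frequent Directions

Consider one gradient step of size $1/\alpha_j$ on a whole epoch of noiseless data. It multiplies the parameter error by $I_d-M_j/\alpha_j$, which is a matrix of norm at most $\rho_j$ plus a matrix of rank at most $k$. A product of $j$ such factors is a matrix of norm at most $\rho_1\cdots\rho_j$ plus a matrix of rank at most $kj$. So the error may be enormous, but only in a few directions. We find those directions by applying the same steps to random vectors, and leave them to the Newton step.

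### 4.1 The Algorithm

Let $\gamma=1/(J\sqrt T)$. Let $\mathcal G$ consist of $0$ and the integer powers of $1+\gamma$ in $[1/(2T),1]$.

> **Algorithm 2: One copy of ensemble FD-SON**
>
> **Input:** the epochs, rank $k$, ensemble size $m$, and $\Lambda\in[1,T]$.
>
> Set $c_1=0$. Draw $Y_1\in\mathbb R^{d\times m}$ with independent $N(0,1/(m\Lambda))$ entries. For $j=1,\dots,J$:
>
> 1. Set $\beta_j=(\tau_{k(j-1)}(Y_j)+1/T)/m$.
> 2. Predict in epoch $j$ with a fresh instance of Algorithm 1, using $\ell=4m$, $\mu=1/(2000J)$ and
> $$o_t=c_j^\top x_t,\qquad z_t=(Y_j^\top x_t,\ \sqrt{\beta_j}\,x_t).$$
> 3. During the epoch, draw independent $\omega_t\sim N(0,I_m/m)$ and accumulate
> $$g_j=\sum_tx_t(\hat y_t-x_t^\top c_j),\qquad D_j=\sum_tx_t(\omega_t^\top-x_t^\top Y_j).$$
> 4. Choose $\eta_j\in\mathcal G$ to minimize $\tau_{kj}(Y_j+\eta D_j)$.
> 5. Set $c_{j+1}=c_j+\eta_jg_j$ and $Y_{j+1}=Y_j+\eta_jD_j$.

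The full algorithm, **EFD-SON**, runs one copy for each power of two $\Lambda\in[1,T]$. It combines their predictions by exponential weights with rate $1/8$. In Step 3, each copy uses its own predictions in place of the labels.

As in RFD, an optimization problem determines each update, and the scalar is read from the sketch. However, $Y_jY_j^\top+\beta_jI_d$ describes the uncertainty in $c_j$, so it plays the role of an inverse Hessian. The algorithm never estimates $L_j$, $\alpha_j$ or $\rho_j$.

For $m\le d$, each copy stores $O(md)$ numbers and takes $O(m^2d)$ time per round with a plain SVD. Once the Gram matrix of $[Y_j,D_j]$ is formed, Step 4 takes $O(m^3J\sqrt T\ln T)$ time per epoch. Words of $O(J\ln T)$ bits suffice, as explained in Appendix A.

### 4.2 Theoretical Analysis

**Theorem 1.** *Let $CJ^3(k+\ln T)\le m\le d$. With probability at least $1-1/T$, the following holds for every profile $\pi$ such that the stream lies in $\mathcal C_k(\pi)$, and for every $\Lambda\in[1,T]$:*

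$$R_T\le\frac\Lambda2+\frac{CJ^2d^2}{m}\sum_{j=1}^J\frac{\alpha_j}{\lambda_j(\Lambda)}+CmJ^2\ln T.$$

*In particular, $R_T=O\big((d^2/m)(J^3\Lambda_*+J^2\ln T)\big)$.*

Thus EFD-SON competes with the best ridge approximations in hindsight. The bound does not depend on the sizes of the outlying eigenvalues.

## 5 Optimality and the Phase Transition

The next theorem shows that recursion (2) limits every algorithm with subquadratic memory.

**Theorem 2.** *For all $\delta,\nu\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large even $d$. Suppose that*

$$J\le d^c,\qquad \ln T\le d^c,\qquad n_j\ge2d\lceil\alpha_j\rceil\ \text{ for all }j,\qquad\Lambda_*\ge d^{32/\nu}.$$

*Then, for every randomized learner with $d^{2-\delta}$ bits of memory, there is a stream in $\mathcal C_0(\pi)$ on which $\mathbb ER_T\ge\Lambda_*^{1-\nu}$.*

The condition on $n_j$ only provides enough rounds to realize the profile, since building $\alpha_jI_d$ from unit vectors takes $d\alpha_j$ rounds. The hard streams have no outlying eigenvalues.

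The proof keeps the unknown part of the comparator in a randomly moving subspace of dimension $d/2$. Its length shrinks exactly as (2) prescribes, while the learner gains almost no information about its coordinates in that subspace. A final construction converts this ignorance into regret.

Let $\mathcal R(\pi,k,S)$ be the minimax expected regret on $\mathcal C_k(\pi)$ with $S$ bits. Theorems 1 and 2 immediately give the characterization.

**Corollary 1.** *Fix $\delta>0$ and let even $d\to\infty$ with*

$$J\ln T=d^{o(1)},\qquad(k+1)d^{1+\delta}\le S\le d^{2-\delta}.\tag{3}$$

*If $n_j\ge2d\lceil\alpha_j\rceil$ for all $j$ and $\ln\Lambda_*/\ln d\to\infty$, then $\mathcal R(\pi,k,S)=\Lambda_*^{1+o(1)}$.*

We now specialize to doubling epochs. For $\kappa>3+2\sqrt2$, define

$$s=2\log_2\frac{\kappa+1}{\kappa-1}\in(0,1),\qquad\theta(\kappa)=\frac{1-s}{2-s}.$$

**Theorem 3.** *Fix $\kappa\ge1$. Let $\rho_j=(\kappa-1)/(\kappa+1)$ and $\alpha_j=2^{j-1}\alpha_1$, where $\alpha_1\ge1$.*

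*(a) If $\kappa\le3+2\sqrt2$ and $m$ is as in Theorem 1, then with probability at least $1-1/T$, EFD-SON has regret*

$$O\big(\alpha_1+(d^2/m)\ln^3T\big).$$

*(b) Suppose $\kappa>3+2\sqrt2$, $\alpha_1=1$ and $n_j=2d\alpha_j$. In the regime (3), with $\ln T/\ln d\to\infty$,*

$$\mathcal R(\pi,k,S)=T^{\theta(\kappa)+o(1)}.$$

| $\kappa$ | $\le3+2\sqrt2$ | 7 | 10 | 20 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| exponent of $T$ | 0 | 0.145 | 0.296 | 0.416 | 0.485 | $\to1/2$ |

With unrestricted memory, the regret is $O(d\ln T)$ for every $\kappa$. At $\kappa=7$, a learner may know each epoch Hessian within a factor of seven in advance, and it still needs almost quadratic memory to avoid polynomial regret.

The constant $3+2\sqrt2$ is specific to doubling. A transition also occurs when the assumption concerns the cumulative Hessian and makes no reference to epochs.

**Corollary 2.** *Suppose that, for every $t\ge t_0$, all but at most $k$ eigenvalues of $t^{-1}\sum_{i\le t}x_ix_i^\top$ lie in $[\sigma,\kappa\sigma]\subseteq[0,1]$.*

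*(a) If $\kappa\le13/7$, then EFD-SON, run with rank $2k$ and epochs ending at $t_0,4t_0,16t_0,\dots$, has regret $O(t_0+(d^2/m)\ln^3T)$ with probability at least $1-1/T$.*

*(b) If $\kappa>12+8\sqrt2$, then for some $t_0=O_\kappa(d)$ and $\sigma=\Theta_\kappa(1/d)$, the minimax regret in the regime of Theorem 3(b) is at least $T^{\Omega_\kappa(1)}$.*

## 6 Conclusions

For a learner with subquadratic memory, an epoch with relative ridge error $\rho$ is worth one gradient step. It allows the regularization to grow by the factor $\rho^{-2}$, and no algorithm extracts substantially more. This determines the minimax regret exponent and the point where polylogarithmic regret becomes impossible.

Our bounds leave a gap polynomial in $d$, so they are sharp only when the regret is a large power of $d$. The upper bound is proved for the square loss and features fixed in advance. For the cumulative Hessian, we have only located the critical condition number between $13/7$ and $12+8\sqrt2$, and its exact value remains open.

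## Appendix A. The Proof of Theorem 1

We first analyze Algorithm 1 by the standard Newton argument, keeping half of the curvature term for later use.

**Lemma 2.** *Let $\ell$ be even and let $Z$ have rows $z_t^\top$. Suppose that $p_t=o_t+z_t^\top u_*\in[-1,1]$ for all $t$, and put $\Delta_t=\hat y_t-p_t$. Then*

$$\sum_t\big[(\hat y_t-y_t)^2-(p_t-y_t)^2\big]+\frac12\sum_t\Delta_t^2\le\frac\mu2\|u_*\|^2+8\ell\ln\Big(1+\frac{\|Z\|_F^2}{\mu}\Big)+\frac{16}{\mu}\tau_{\ell/2}(Z).$$

**Proof.** Let $b_t=2(\hat y_t-y_t)$, so that $|b_t|\le4$ and the loss difference is $b_t\Delta_t-\Delta_t^2$. Write $(u,H)$ and $(u_+,H_+)$ for the state before and after round $t$, and put $\hat H=H+z_tz_t^\top\succeq H_+$. The projection does not increase the distance to $u_*$. Expanding the square in the norm $\|\cdot\|_{\hat H}$ therefore gives

$$\|u_+-u_*\|_{H_+}^2\le\|u-u_*\|_H^2+\Delta_t^2-2b_t\Delta_t+16z_t^\top\hat H^{-1}z_t.\tag{4}$$

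By concavity of the log determinant,

$$z_t^\top\hat H^{-1}z_t\le\ln\frac{\det\hat H}{\det H}\le\ln\frac{\det H_+}{\det H}+\frac{\ell\sigma_\ell^2}{\mu}.$$

Sum over $t$ and apply (1) with $r=\ell/2$. The final $B^\top B$ has rank less than $\ell$ and trace at most $\|Z\|_F^2$, which bounds the remaining determinant. ∎

**A linear representation.** Fix one copy of Algorithm 2 and a comparator $w$ with $\|w\|\le1$. Define

$$\Delta_t=\hat y_t-w^\top x_t,\qquad v=(-\sqrt\Lambda\,w,\Delta_1,\dots,\Delta_T)\in\mathbb R^{d+T}.$$

Let $\Omega$ stack $\sqrt\Lambda\,Y_1$ and the rows $\omega_t^\top$. Let $X_j\in\mathbb R^{d\times(d+T)}$ have $x_t$ in column $d+t$ for each $t$ in epoch $j$, and zeros elsewhere. Set

$$\Phi_1=[\Lambda^{-1/2}I_d,\ 0],\qquad\Phi_{j+1}(\eta)=(I_d-\eta M_j)\Phi_j+\eta X_j,\qquad\Phi_{j+1}=\Phi_{j+1}(\eta_j).$$

Induction on $j$ gives

$$c_j-w=\Phi_jv,\qquad Y_j=\Phi_j\Omega,\qquad Y_j+\eta D_j=\Phi_{j+1}(\eta)\Omega.\tag{5}$$

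**The good event.** The features are fixed. Over all copies and all possible step sequences, at most $T^{O(J)}$ matrices $\Phi$ can arise, and this family does not depend on $\Omega$. For each such $\Phi$, let $\Phi'=\Phi-[\Phi]_{\lfloor m/16\rfloor}$, and let $V$ hold the right singular vectors of $[\Phi]_{\lfloor m/16\rfloor}$.

Apply Lemma 1(a) to $\Phi$ with $r=kJ$ and $\epsilon=1/(3J)$, part (b) to $V$, and part (c) to $\Phi'$. Since $m\ge CJ^3(k+\ln T)$, all the conclusions hold together with probability at least $1-1/T$. We work on this event.

**Lemma 3.** *For all $j$, we have $\tau_{k(j-1)}(\Phi_j)\le41Jd/\lambda_j$ and $\beta_j\le83Jd/(m\lambda_j)$.*

**Proof.** Write $E_j=\tau_{k(j-1)}(\Phi_j)$. By Step 4, (5) and Lemma 1(a),

$$E_{j+1}\le(1+1/J)\min_{\eta\in\mathcal G}\tau_{kj}(\Phi_{j+1}(\eta)).$$

If $\alpha_j\le\lambda_j$, then $\lambda_{j+1}=\lambda_j$, and $\eta=0$ shows that the minimum is at most $E_j$.

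Otherwise $1<\alpha_j\le T$, so some $\eta\in\mathcal G$ satisfies $1-\gamma\le\eta\alpha_j\le1$. Let $\Pi_j$ project onto the eigenvectors of $M_j$ with eigenvalues in $[(1-\rho_j)\alpha_j,(1+\rho_j)\alpha_j]$. The matrix $\Phi_{j+1}(\eta)$ differs by rank at most $kj$ from

$$\Pi_j(I_d-\eta M_j)\big(\Phi_j-[\Phi_j]_{k(j-1)}\big)+\eta\Pi_jX_j.$$

The two summands are supported on disjoint columns. Hence

$$\tau_{kj}(\Phi_{j+1}(\eta))\le(\rho_j+\gamma)^2E_j+2d/\alpha_j.$$

In this case $\lambda_{j+1}\le\alpha_j\le T$, so both $\rho_j^2$ and $1/T$ are at most $\lambda_j/\lambda_{j+1}$. It follows that $(\rho_j+\gamma)^2\le(1+1/J)^2\lambda_j/\lambda_{j+1}$.

In both cases,

$$\lambda_{j+1}E_{j+1}\le(1+1/J)^3(\lambda_jE_j+2d).$$

Since $\lambda_1E_1=d$, we get $\lambda_jE_j\le2e^3Jd\le41Jd$. The second claim follows from $m\beta_j\le2E_j+1/T$ and $\lambda_j\le T$. ∎

**Lemma 4.** *For each $j$ there is $u_*$ with $w=c_j+[Y_j,\sqrt{\beta_j}I_d]\,u_*$ and $\|u_*\|^2\le2000\|v\|^2$.*

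**Proof.** Take $\Phi=\Phi_j$ and $a=(V^\top\Omega)^\dagger V^\top v$. Then $\|a\|\le2\|v\|$ and $V^\top(v-\Omega a)=0$. By (5),

$$c_j-w=Y_ja+\Phi'(v-\Omega a).$$

Since $kJ\le m/32$, we have $\|\Phi'\|_F^2\le E_j$ and $\|\Phi'\|_2^2\le32E_j/m$. Lemma 1(c) and the bound $E_j\le2m\beta_j$ give

$$\|\Phi'(v-\Omega a)\|\le\big(5\|\Phi'\|_2+2\|\Phi'\|_F/\sqrt m\big)\|v\|\le31\sqrt{2\beta_j}\,\|v\|.$$

Take $u_*=-\big(a,\ \Phi'(v-\Omega a)/\sqrt{\beta_j}\big)$. ∎

**Proof of Theorem 1.** In epoch $j$, apply Lemma 2 with the vector from Lemma 4, for which $p_t=w^\top x_t$. Removing the first $m$ columns of $Z$ and the outlying directions of $M_j$ shows that

$$\tau_{2m}(Z)\le\beta_j\operatorname{tr}(\Pi_jM_j)\le2d\alpha_j\beta_j.$$

Also $\|\Phi_j\|_F\le\sqrt d\,(2T)^j$ and $\|Y_j\|_F^2\le2\|\Phi_j\|_F^2$, so the logarithm in Lemma 2 is $O(J\ln T)$. Summing over epochs and using Lemma 3, the regret of this copy satisfies

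$$R_T(w)+\frac12\sum_t\Delta_t^2\le\frac12\|v\|^2+\frac{CJ^2d^2}{m}\sum_j\frac{\alpha_j}{\lambda_j}+CmJ^2\ln T.$$

Because $\|v\|^2=\Lambda\|w\|^2+\sum_t\Delta_t^2$, the sums of $\Delta_t^2$ cancel.

Rounding $\Lambda$ down to a power of two decreases each $\lambda_j$ by a factor of at most two. The square loss on $[-1,1]$ is $1/8$-exp-concave, so aggregation adds at most $8\ln(1+\log_2T)$ (Cesa-Bianchi and Lugosi, 2006). Taking $\Lambda=\Lambda_*$ gives the last claim. ∎

**Finite precision.** On the good event, all stored numbers are bounded by $T^{O(J)}$; for $u$ this follows from (4). Round them after each round to multiples of $T^{-CJ}$. For the step sizes actually chosen, the recursions for $c_j$ and $Y_j$ are linear and amplify errors by at most $(2T)^J$. So (5) holds up to $T^{-C'J}$, where $C'$ can be made arbitrarily large.

Since $\beta_j\ge1/(mT)$, the second block of $u_*$ absorbs this error. The potential in (4), the log determinant, the tails $\tau_r$ and the sum in (1) also change by at most $T^{-C'J+O(J)}$ per round. Thus Theorem 1 holds with words of $O(J\ln T)$ bits.

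## Appendix B. Two Information Inequalities

Both lemmas concern a random matrix about which little is remembered. Their proofs use conditionally independent copies, a familiar device related to conditioning arguments such as that of Raghavendra and Tan (2012). Notation is local to each of the remaining appendices.

**Lemma 5.** *Let $\Gamma$ be Haar distributed on the orthogonal group. Let $\xi$ take values in a finite set of vectors whose inner products, including squared norms, take at most $Q$ values. For every jointly distributed $W$ and every integer $n\ge1$,*

$$\mathrm I(\xi;W,\Gamma\xi)\le\mathrm I(\xi;W,\Gamma)+\frac{\mathrm I(\Gamma;W)}n+n\ln Q.$$

**Proof.** Draw $\xi_1,\dots,\xi_n$ independently from the conditional law of $\xi$ given $(W,\Gamma)$. Put

$$o_i=\Gamma\xi_i,\qquad W_i=(W,\xi_{<i},o_{<i}),\qquad g_i=(\langle\xi_i,\xi_l\rangle)_{l\le i}.$$

Compare this law with a reference law under which $W,\Gamma,\xi_1,\dots,\xi_n$ are independent and have the same marginals. The relative entropy is $\mathrm I(\Gamma;W)+n\,\mathrm I(\xi;W,\Gamma)$.

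Under the reference law, given $(W_i,\xi_i)$, the vector $o_i$ is uniform among vectors whose norm and inner products with $o_{<i}$ are those prescribed by $g_i$. Call this distribution $\mathcal U_i$. It depends only on $(W_i,g_i)$. Let

$$K_i=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(o_i\mid W_i,\xi_i)\,\|\,\mathcal U_i\big).$$

Data processing and the chain rule for $(W,\xi_1,o_1,\dots,\xi_n,o_n)$ give

$$\sum_{i=1}^n\big[\mathrm I(\xi_i;W_i)+K_i\big]\le\mathrm I(\Gamma;W)+n\,\mathrm I(\xi;W,\Gamma).$$

Moreover, $\mathrm I(\xi_i;o_i\mid W_i,g_i)\le K_i$, and $g_i$ takes at most $Q^n$ values. Therefore

$$\mathrm I(\xi;W,\Gamma\xi)\le\mathrm I(\xi_i;W_i,o_i)\le\mathrm I(\xi_i;W_i)+K_i+n\ln Q.$$

Average over $i$. ∎

For $y\in\mathbb R^b$ with $\mathbb E\|y\|^2=b\sigma^2$, define the *deficiency*

$$\mathrm D(y\mid W)=\tfrac12\ln(2\pi e\sigma^2)-\tfrac1b\mathrm{Ent}(y\mid W)=\tfrac1b\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y\mid W)\,\|\,N(0,\sigma^2I_b)\big).$$

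It is nonnegative and invariant under scaling of $y$, and it can only increase when information is added to $W$. Let $H_2$ denote binary entropy.

**Lemma 6.** *Let $G$ be an $h\times b$ standard Gaussian matrix with $h\ge b$, independent of $y\in\mathbb R^b$. Let $W$ be arbitrary, and suppose $\mathrm D(y\mid G,W)\le\eta$. If $n=\beta b$ is a positive integer and $\beta\le1/2$, then*

$$\mathrm D(Gy\mid W)\le\Big(\frac1{1-\beta}+\frac bh\Big)\eta+\frac{\mathrm I(G;W)}{nh}+\sqrt{\frac bh}+H_2(\beta)+\frac{2\ln(5b)}b.$$

**Proof.** Normalize so that $\mathbb E\|y\|^2=b$, and hence $\mathbb E\|Gy\|^2=hb$. Let $Y=[y_1,\dots,y_n]$ consist of conditionally independent copies of $y$ given $(G,W)$. Their conditional law has a density, so they are almost surely linearly independent. Let $O$ be their Gram–Schmidt orthonormalization, and let $r_i$ be the distance from $y_i$ to the span of $y_{<i}$. Subadditivity and a change of variables give

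$$n\,\mathrm{Ent}(Gy\mid W)\ge\mathrm{Ent}(GY\mid W,Y)=\mathrm{Ent}(GO\mid W,Y)+h\sum_i\mathbb E\ln r_i.\tag{6}$$

Conditional independence gives

$$\mathrm I(G;W,Y)\le\mathrm I(G;W)+n\,\mathrm I(G;y\mid W)\le\mathrm I(G;W)+nb\eta.$$

By data processing, this also bounds the expected divergence of $\mathrm{law}(GO\mid W,Y)$ from the standard Gaussian law. Since $\mathbb E\|GO\|_F^2\ge n\,\mathbb E\sigma_{\min}(G)^2\ge n(\sqrt h-\sqrt b)^2$, we obtain

$$\mathrm{Ent}(GO\mid W,Y)\ge\frac{nh}2\ln(2\pi e)-n\sqrt{hb}-\mathrm I(G;W)-nb\eta.\tag{7}$$

Next fix $i$, and put $j=i-1$ and $b'=b-j$. Given $(G,W,y_{<i})$, describe $y_i$ by its component in the span of $y_{<i}$ and by polar coordinates in the complement. The component and the radius each have second moment at most $b$. The unit sphere in $\mathbb R^{b'}$ has area at most $b'(2\pi e/b')^{b'/2}$. Maximum entropy bounds therefore give

$$\frac b2\ln(2\pi e)-b\eta\le\frac j2\ln\frac{2\pi eb}j+\frac12\ln(2\pi eb)+\ln b'+\frac{b'}2\ln\frac{2\pi e}{b'}+(b'-1)\,\mathbb E\ln r_i.$$

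The first term on the right is zero if $j=0$. Rearranging and using $b'-1\ge(1-\beta)b$ yields

$$\mathbb E\ln r_i\ge\frac12\ln b-\frac{\eta+H_2(\beta)/2+\ln(5b)/b}{1-\beta}.\tag{8}$$

Insert (7) and (8) into (6), and divide by $nh$. ∎

## Appendix C. From Ignorance to Regret

The construction in this appendix is a building block. We need it to remain hard when the learner starts with information about the comparator.

**Lemma 7.** *Fix $\delta,\nu\in(0,1)$, let $c_1=\delta\nu/12$, and let $q$ be sufficiently large. Let $r\in(0,1]$ and $T_0\le\exp(q^{c_1})$ satisfy $r^2T_0\ge q^{4/\nu}$. There are a random $u\in\mathbb R^q$, a random stream of length at most $T_0$ with labels $\pm1$, and an event $\mathcal E$, with the following properties.*

*(a) On $\mathcal E$, the vector $u$ and all features have norm at most one.*

*(b) Consider a deterministic learner with $q^{2-\delta}$ bits and bounded real predictions. Suppose its initial state $s$ is a function of $u$ and independent randomness, with $\mathrm I(u;s)\le q^{1-\delta/4}$. Then its regret against $ru$ has expectation at least $(r^2T_0)^{1/2-\nu}$ conditional on $\mathcal E$.*

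**Proof.** *Parameters.* Set

$$p=\lceil q^{c_1}\rceil,\quad K=\lceil q^{\delta/2}\rceil,\quad n=\Big\lfloor\frac q{p^3K}\Big\rfloor,\quad b=p^2n,\quad h=Kb,\quad a=\frac1{p^2\sqrt q}.$$

For large $q$, we have $q/(2p)\le h\le q/p$ and $2p^5\le K^\nu$. Let $P\ge0$ be the largest integer for which $N=hK^P$ satisfies

$$120^2N^{2+\nu}\le r^2T_0.\tag{9}$$

Since $K^P\le T_0$, we have $P<p$, and hence $(P+1)h\le q$.

*The comparator.* Draw $v_0\sim N(0,I_h)$. For $l=1,\dots,P$, draw independent matrices $Z_l\in\mathbb R^{h\times lh}$ with independent $N(0,1/q)$ entries. Set $v_l=-Z_lv_{<l}$, where $v_{<l}$ concatenates the earlier blocks. Let $u=v_{\le P}/(15\sqrt h)$. Vectors are padded with zeros to dimension $q$.

*The stream.* We build a forest. A node at depth $l$ holds a matrix $U\in\mathbb R^{b\times(l+1)h}$ and its *response* $y=Uv_{\le l}$. The $K$ roots hold the consecutive blocks of $b$ rows of $I_h$.

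At a node $(U,y)$ of depth $l-1<P$, draw a fresh standard Gaussian $G\in\mathbb R^{h\times b}$ and form

$$X=[\,Z_l+aGU,\ I_h\,],\qquad\text{so that}\qquad Xv_{\le l}=aGy.$$

The node's $K$ children hold the consecutive blocks of $b$ rows of $X$. Every response coordinate at depth $l$ has second moment $(a^2b)^l$.

Visit the $N$ rows at depth $P$ in depth-first order. For such a row $x$, put $\mu=(x/8)^\top(ru)$, which is $r/(120\sqrt h)$ times its response. Let

$$\phi^2=\mathbb E\mu^2=\frac{r^2(a^2b)^P}{120^2h}\le1.$$

Present the feature $x/8$ for $L=\lfloor\phi^{-2}\rfloor$ rounds. The labels are conditionally independent signs whose mean is $\mu$ clipped to $[-1,1]$. Since $a^2b\ge1/(2p^5K)$, the length is

$$NL\le120^2N^2(2p^5)^P/r^2\le T_0.$$

*The event.* Let $\mathcal E$ require, for all levels and nodes,

$$\|Z_l\|_2\le3,\quad\|G\|_2\le3\sqrt h,\quad\|v_0\|^2\le4h,\quad\|v_l\|^2\le(4h/q)\|v_{<l}\|^2.$$

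Each condition fails with probability at most $e^{-h/2}$, and there are $O(T_0)$ conditions. Thus $\Pr(\mathcal E)=1-o(1)$.

On $\mathcal E$, induction gives $\|X\|_2\le4+\|U\|_2/2\le8$. Also $\|v_{\le P}\|^2\le4e^4h\le225h$. This proves (a).

*The responses remain uncertain.* For a node $(U,y)$ at depth $l$, let $s'$ be the learner's state just before the rounds belonging to its subtree. Let $\eta_l$ be the average of $\mathrm D(y\mid s',U,Z_{>l})$ over the nodes at depth $l$.

The state before a root is determined by $s$, the matrices $Z_l$, the responses of earlier roots, and independent randomness. By the chain rule,

$$\eta_0\le\mathrm I(v_0;s\mid Z_1,\dots,Z_P)/h\le\mathrm I(u;s)/h=o(1).$$

Now fix a node at depth $l-1$, and let $W=(s',U,X,Z_{>l})$. We use three facts.

First, the state before any child is determined by $W$, the responses of earlier children, and independent randomness inside their subtrees. The child's matrix is part of $X$. By the chain rule, the average deficiency of the children is at most $\mathrm D(Gy\mid W)$.

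Second, $G$ is independent of $(y,s',U,Z_{\ge l})$, and $W$ is a function of $(G,s',U,Z_{\ge l})$. Hence

$$\mathrm D(y\mid G,W)\le\mathrm D(y\mid s',U,Z_{\ge l}).$$

Third, $G$, $U$, $Z_l$ and $Z_{>l}$ are independent, and $\mathbb E\|U\|_F^2\le3b$ by induction. Viewing $Z_l$ as additive Gaussian noise gives

$$\mathrm I(G;W)\le q^{2-\delta}+\mathrm I(G;X\mid U)\le q^{2-\delta}+\frac q2\,\mathbb E\|aGU\|_F^2\le q^{2-\delta}+\frac{3hb}{2p^4}.$$

Since $nh\ge q^2/(4p^4K)$ and $c_1\le\delta/12$, this is $O(nh/p^2)$.

Lemma 6 with $\beta=p^{-2}$ now gives

$$\eta_l\le(1+O(p^{-2}))\,\eta_{l-1}+O(p^{-2}\ln p).$$

Because $P<p$, we have $\eta_P\le1$ for large $q$.

*The regret.* Fix a row of a leaf. Let $W'$ contain the state before the leaf, the leaf's matrix, the responses and labels of its earlier rows, and all $L$ labels of the current row. Every prediction for this row is a function of $W'$.

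A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a fair sign. So the current labels add at most $L\phi^2\le1$ nat of information. By the chain rule, the average of $\mathrm D(\mu\mid W')$ over all $N$ rows is at most $2$.

If $\mu$ were an independent $N(0,\phi^2)$ variable, the event $|\hat y-\mu|\le e^{-6}\phi$ would have probability at most $e^{-6}$. By data processing, its actual probability is at most $(\mathrm D(\mu\mid W')+\ln2)/6$. The average of this bound is below $1/2$.

On $\mathcal E$, each label has mean $\mu$ given the forest, the comparator and the past. The expected regret in a round is therefore the expectation of $(\hat y-\mu)^2$. Conditional on $\mathcal E$, the expected total is at least

$$NL\,e^{-12}\phi^2\big(1/2-o(1)\big)\ge e^{-12}N/8.$$

Maximality in (9) gives $N\ge(r^2T_0)^{1/2-\nu/4}/(120K)$. Since $(r^2T_0)^{3\nu/4}\ge q^3$, this proves (b). ∎

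## Appendix D. The Proof of Theorem 2

**Proof.** We construct a distribution over streams that does not depend on the learner. By averaging, it suffices to treat deterministic learners.

*The radii.* Put $q=d/2$, $\Lambda=\Lambda_*^{1-\nu}$ and $\lambda_j=\lambda_j(\Lambda)$. Define

$$r_j=\sqrt{\Lambda/\lambda_j},\qquad \chi_j=r_{j+1}/r_j\in(0,1].$$

By continuity and the minimality of $\Lambda_*>1$, some epoch $i$ has $\alpha_i=\Lambda_*\lambda_i(\Lambda_*)\ge\Lambda_*\lambda_i$. Therefore

$$r_i^2\alpha_i\ge\Lambda_*^{2-\nu}.\tag{10}$$

Call an epoch $j<i$ *tight* if $\chi_j=\rho_j$. By (2), every other epoch $j<i$ has $\lambda_{j+1}\ge\alpha_j$, that is, $\alpha_jr_{j+1}^2\le\Lambda$.

*The comparator.* Apply Lemma 7 with parameters $\delta/2$ and $\nu/8$, radius $r_i$, and $T_0=\lfloor\alpha_i\rfloor$. Its hypotheses follow from (10) if $c$ is small. If $\|u\|\le1$, let $\xi$ be $u/4$ with its coordinates rounded toward zero to multiples of $T^{-3}$. Otherwise let $\xi=0$.

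Draw independent Haar matrices $\Gamma_1,\dots,\Gamma_{i-1}$ of order $q$. Define $d\times q$ matrices with orthonormal columns by the backward recursion

$$F_i=\begin{bmatrix}I_q\\0\end{bmatrix},\qquad F_j=\chi_jF_{j+1}+\sqrt{1-\chi_j^2}\,F_{j+1}^\perp\Gamma_j.$$

Here $F^\perp$ is an orthonormal basis for the complement of the range of $F$, chosen by a fixed measurable rule. Set $w=F_1\xi$ and $c_1=0$. Obtain $c_{j+1}$ by rounding

$$c_j+r_j\sqrt{1-\chi_j^2}\,F_{j+1}^\perp\Gamma_j\xi$$

to multiples of $T^{-3}$. Since $r_1=1$, telescoping gives

$$\|w-c_j-r_jF_j\xi\|\le J\sqrt d\,T^{-3}\le1/T.\tag{11}$$

In particular, $\|c_j\|\le1/2+1/T$.

*The stream.* To *feed* a matrix $0\preceq A\preceq\alpha I_d$ means to present at most $d\lceil\alpha\rceil$ vectors of norm at most one whose outer products sum to $A$. We use scaled eigenvectors chosen by a fixed rule. Unused rounds have zero features and labels. The epochs are as follows.

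1. In a tight epoch $j<i$, first feed $\alpha_j(I_d-F_jF_j^\top)$ with labels $c_j^\top x$. Then feed $\alpha_j(I_d-F_{j+1}F_{j+1}^\top)$ with labels $c_{j+1}^\top x$.
2. In any other epoch $j<i$, the first part is empty. The second part feeds $\alpha_jI_d$ with labels $c_{j+1}^\top x$.
3. In epoch $i$, present the stream of Lemma 7, replacing each $(x,y)$ by $(F_ix,\ c_i^\top F_ix+y/4)$. On $\mathcal E$, its Hessian $A$ satisfies $A\preceq\alpha_iI_d$. Then feed $\alpha_iI_d-A$ with labels $w^\top x$.
4. In each later epoch, feed $\alpha_jI_d$ with labels $w^\top x$.

In a tight epoch, $F_j^\top F_{j+1}=\rho_jI_q$. The square matrix $[F_j,F_{j+1}]$ thus has squared singular values $1\pm\rho_j$, and $M_j$ has eigenvalues $(1\pm\rho_j)\alpha_j$. On $\mathcal E$, every other epoch has $M_j=\alpha_jI_d$, and all labels lie in $[-1,1]$. So the stream belongs to $\mathcal C_0(\pi)$ on $\mathcal E$.

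By (11), the comparator loses at most $T^{-2}$ per round in a tight epoch. In any other epoch $j<i$, it loses at most $\alpha_j(r_{j+1}/4+1/T)^2\le\Lambda$. Its total loss before epoch $i$ is therefore at most $J\Lambda$.

*What the learner knows.* The information calculations use the unconditioned distribution. For $j\le i$, let $s_j$ consist of $c_j$ and the learner's state at the start of epoch $j$. For small $c$, this takes at most

$$d^{2-\delta}+O(d\ln T)\le S':=q^{2-\delta/2}$$

bits. Define $\mathcal I_j=\mathrm I(\xi;s_j,\Gamma_{\ge j})$, so that $\mathcal I_1=0$.

Let $s_j'$ consist of $c_j$ and the state after the first part of epoch $j$, and put $W=(s_j',\Gamma_{>j})$. We have three facts.

- The variable $s_j'$ is a function of $(s_j,\Gamma_{\ge j})$, so $\mathrm I(\xi;W,\Gamma_j)\le\mathcal I_j$.
- The matrix $\Gamma_j$ is independent of $\Gamma_{>j}$, so $\mathrm I(\Gamma_j;W)\le S'$.
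- The pair $(s_{j+1},\Gamma_{>j})$ is a function of $(W,\Gamma_j\xi)$, because these variables determine $F_{j+1}$ and $c_{j+1}$.

Lemma 5 with $Q=2T^6+1$ and $n=\lceil\sqrt{S'}\rceil$ gives $\mathcal I_{j+1}\le\mathcal I_j+O(\sqrt{S'}\ln T)$. If $c<\delta/16$, then

$$\mathrm I(u;s_i)=\mathrm I(\xi;s_i)=O(J\sqrt{S'}\ln T)\le q^{1-\delta/8}.$$

*The regret.* In epoch $i$, the original learner induces a learner for Lemma 7 with initial state $s_i$ and predictions $4(\hat y-c_i^\top F_ix)$. We let it predict zero and keep its state on features of norm greater than one. This learner satisfies the hypotheses of part (b).

Its regret against $r_iu$ is 16 times the original regret against $c_i+r_iF_iu/4$ on the same rounds. On $\mathcal E$, the latter vector is within $2/T$ of $w$, so replacing it by $w$ costs $O(1)$. In all later rounds, $w$ has zero loss. By Lemma 7 and (10),

$$\mathbb E[R_T(w)\mid\mathcal E]\ge\frac1{16}\Big(\frac{\Lambda_*^{2-\nu}}2\Big)^{1/2-\nu/8}-J\Lambda-O(1)\ge\frac{\Lambda_*^{1-3\nu/4}}{32}-J\Lambda_*^{1-\nu}-O(1).$$

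Since $\Lambda_*^{\nu/4}\ge d^8$, this is at least $\Lambda_*^{1-\nu}$ for large $d$. ∎

## Appendix E. The Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Write $\rho=(\kappa-1)/(\kappa+1)$. Then $\kappa\le3+2\sqrt2$ is equivalent to $\rho^{-2}\ge2$. Also $J=O(\ln T)$, since $\alpha_J\le T$.

For (a), take $\Lambda=\alpha_1$. Induction in (2) gives $\lambda_{j+1}=\alpha_j$. Hence $\alpha_j/\lambda_j\le2$, and Theorem 1 gives the claim.

For (b), we have $\rho^{-2}=2^s$ with $s<1$. Let $1\le\Lambda<\alpha_J$, and let $i$ be the first index with $\alpha_i>\Lambda$. Then $\alpha_i\le2\Lambda$, $\lambda_i=\Lambda$ and $\Lambda\le\lambda_{i+1}\le\alpha_i$. Each subsequent step multiplies $\lambda_j$ by exactly $2^s$. Therefore

$$\max_j\frac{\alpha_j}{\lambda_j(\Lambda)}=\Theta\big((\alpha_J/\Lambda)^{1-s}\big).$$

Equating this with $\Lambda$ gives $\Lambda_*=\Theta(\alpha_J^{\theta(\kappa)})$. Since $\alpha_J=\Theta(T/d)$, Corollary 1 completes the proof. ∎

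**Proof of Corollary 2.** For (a), we may assume $T>t_0$. Put $\alpha=(1+\kappa)\sigma/2$ and $\epsilon=(\kappa-1)/(\kappa+1)\le3/10$. The first epoch has profile $(\alpha t_0,\epsilon)$.

Subtract the ridge approximations at times $t$ and $4t$. This shows that the Hessian of $(t,4t]$ is within $5\epsilon\alpha t$ of $3\alpha tI_d$ plus a matrix of rank at most $2k$. Its relative error is at most $1/2$. For the last epoch, which may be incomplete, use the profile $(\alpha T,1)$.

With $\Lambda=\max\{1,\alpha t_0\}$, recursion (2) gives $\lambda_{j+1}=\max\{\Lambda,\alpha_j\}$ for $j<J$. Hence $\alpha_j/\lambda_j\le6$ for every $j$, and Theorem 1 applies.

For (b), choose $\kappa'\in(3+2\sqrt2,\kappa/4)$ and use the streams of Theorem 3(b) with $k=0$ and $\rho'=(\kappa'-1)/(\kappa'+1)$. Epoch $j$ ends at $t_j=2d(2^j-1)$. For $t_j\le t\le t_{j+1}$, the eigenvalues of $t^{-1}\sum_{i\le t}x_ix_i^\top$ lie in

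$$\Big[\frac{1-\rho'}{2d}\,\frac{t_j}{t_{j+1}},\ \ \frac{1+\rho'}{2d}\,\frac{t_{j+1}}{t_j}\Big].$$

These intervals are nested, and the ratio of their endpoints tends to $4\kappa'<\kappa$. The cumulative assumption therefore holds after $O_\kappa(1)$ epochs. The regret is at least $T^{\theta(\kappa')-o(1)}$. ∎

## References

- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
- G. Burgers, P. J. van Leeuwen and G. Evensen. Analysis scheme in the ensemble Kalman filter. *Monthly Weather Review*, 1998.
- D. Calandriello, A. Lazaric and M. Valko. Second-order kernel online convex optimization with adaptive sketching. *ICML*, 2017.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
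- M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Cutkosky and T. Sarlós. Matrix-free preconditioning in online learning. *ICML*, 2019.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- V. Feinberg, X. Chen, Y. J. Sun, R. Anil and E. Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. *NeurIPS*, 2023.
- M. Ghashami, E. Liberty, J. Phillips and D. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 2016.
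- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- H. Luo, A. Agarwal, N. Cesa-Bianchi and J. Langford. Efficient second order online learning by sketching. *NIPS*, 2016.
- L. Luo, C. Chen, Z. Zhang, W.-J. Li and T. Zhang. Robust frequent directions with application in online learning. *JMLR*, 2019.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
- C. Musco and C. Musco. Projection-cost-preserving sketches: Proof strategies and constructions. arXiv:2004.08434, 2020.
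- OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- S. Yang, Y. Wan, Y. Wang and L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.
- J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
- Z. Zhang. The matrix ridge approximation: Algorithms and applications. *Machine Learning*, 2014.
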